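\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\RR}{\boldsymbol{\rho}_{\mathbf{ss}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}

\title{Optimal Spectral Lower Bounds and Scaling Laws for Disturbance
Propagation in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the squared $\mathcal H_2$-norm of a stable linear network whose
nodes are driven by independent unit white noises. For every nonzero output
weight, we find in closed form the infimum of this measure over all real state
matrices with prescribed eigenvalues. It strictly exceeds the lower bound of
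Siami and Motee unless the weight is a multiple of the identity. For that
remaining case, we add to their bound a non-normality term with the best
possible coefficient. We also find the infimum when the eigenvalues of the
symmetric part of the state matrix are prescribed instead. Finally, we
consider cyclic networks that satisfy the secant condition and have all states
as outputs. We determine, up to absolute constants, the best performance for
given geometric means of the decay rates and gains. In the regime where $n$
identical subsystems give order $n^2$, the optimum is of order $n\log^2 n$.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Negative feedback rings are standard models of gene regulation and metabolic
pathways. The secant criterion guarantees their stability \cite{Tyson,Arcak},
but it does not say how strongly they amplify noise. In \cite{SM}, Siami and
Motee approach this question through a general theorem, which bounds the
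squared $\mathcal H_2$-norm of a stable system by spectral functions of the
state matrix $A$ and the output weight $Q$; see also \cite{SM17}. Their upper
bound comes from \cite{Komaroff92}. Their lower bound, whose unweighted case
goes back to \cite{Ioannou}, uses only the smallest eigenvalue of $Q$. It
therefore vanishes as soon as one node is left out of the output. Other
spectral lower bounds can be found in \cite{Komaroff88,Wang} and in the survey
\cite{Kwon}. For rings with equal decay rates near the secant threshold, it is
shown in \cite{SM} that the measure grows at least quadratically with the
network size and that identical subsystems are optimal. Unequal decay rates
are known to hinder oscillations \cite{Page}, which suggests that they may
also reduce noise.

In this paper, we first find the best possible lower bound in terms of the
eigenvalues of $A$ and $Q$, and the best possible lower bound in terms of the
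eigenvalues of $A+A^{\T}$ and $Q$. The first of these is strictly larger than
the bound of \cite{SM} whenever $Q$ is not a multiple of the identity. When
$Q$ is a multiple of the identity, we strengthen the bound of \cite{SM} by a
remainder that is positive for every non-normal $A$ and has an optimal
coefficient. We then turn to rings and remove the assumption of equal decay
rates. With all states as outputs, we determine the order of the best
achievable performance throughout the range of the secant condition. Near the
threshold this order is $n\log^2 n$, so identical subsystems are far from
optimal.

We write $A_s=(A+A^{\T})/2$, and $\|\cdot\|_F$ is the Frobenius norm. For
$v\in\R^n$ we set $v_{[k]}=v_1+\dots+v_k$ and $v_{[0]}=0$. The majorization
$v\prec w$ means that, after both vectors are sorted in nonincreasing order,
$v_{[k]}\le w_{[k]}$ for all $k$, with equality for $k=n$. The notation
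$a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+\xi,\qquad y=Cx,\qquad x(0)=0,
\end{equation}
where $A\in\R^{n\times n}$ is Hurwitz and $\xi$ is zero-mean white noise with
identity covariance. Throughout, $Q=C^{\T}C\neq0$.

\begin{definition}
The performance measure of \eqref{sys} is its squared $\mathcal H_2$-norm,
\[
\RR(A;Q):=\lim_{t\to\infty}\mathbf E\big[x^{\T}(t)Qx(t)\big].
\]
\end{definition}

We have $\RR(A;Q)=\Tr(QX)$, where the steady-state covariance
$X=\int_0^\infty e^{At}e^{A^{\T}t}dt$ is positive definite and is the unique
solution of
\begin{equation}\label{lyap}
AX+XA^{\T}+I=0.
\end{equation}
Three lists of spectral data will be used, each in nonincreasing order:
\begin{itemize}
\item $q_1\ge\dots\ge q_n\ge0$, the eigenvalues of $Q$;
\item $\alpha_1\ge\dots\ge\alpha_n>0$, the real parts of the eigenvalues of $-A$;
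\item $\delta_1\ge\dots\ge\delta_n$, the eigenvalues of $-A_s$.
\end{itemize}
Some $\delta_i$ may be negative, but $\delta_{[n]}=\alpha_{[n]}>0$. In this
notation, \cite[Theorem~1]{SM} reads
\begin{equation}\label{old}
\sum_{i=1}^n\frac{q_n}{2\alpha_i}~\le~\RR(A;Q)~\le~
\sum_{i=1}^n\frac{q_i}{2\delta_{n+1-i}},
\end{equation}
where the upper bound requires $\delta_n>0$. For every such $\delta$ and every
$Q$, a symmetric $A$ commuting with $Q$ attains the upper bound. Hence that
bound cannot be improved from the same data. The first problem is to find the
optimal form of the lower bound. The second is to find the best performance of
a ring whose decay rates may differ.

We use two classical facts \cite[Chapter~9]{MOA}. By the Schur--Horn theorem,
the diagonal of a Hermitian matrix is majorized by its eigenvalues, and
whenever $v\prec w$ there is a real symmetric matrix with diagonal $v$ and
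eigenvalues $w$. Also, the trace of a product of two symmetric matrices is at
least the sum of the products of their eigenvalues taken in opposite orders.

\section{The Main Result}

The optimal bounds are obtained from two convex hulls in the plane. Put
$u_k=\sqrt{q_1}+\dots+\sqrt{q_k}$ and $u_0=0$. On $[0,u_n]$, let
\begin{itemize}
\item $\phi$ be the least concave function with $\phi(u_k)\ge\alpha_{[k]}$
for $k=0,\dots,n$;
\item $\psi$ be the greatest convex function with $\psi(u_k)\le\delta_{[k]}$
for $k=0,\dots,n$.
\end{itemize}
Both functions are piecewise linear and vanish at $0$. Each interior corner is
a point $u_k$ at which the constraint is an equality. All slopes are positive:
the last slope of $\phi$ is positive because $\alpha_{[k]}$ increases
strictly, and the first slope of $\psi$ is positive because
$\delta_{[k]}\ge k\delta_{[n]}/n$. For a piecewise linear function $g$ with
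positive slopes, define
\[
J[g]:=\frac12\int_0^{u_n}\frac{du}{g'(u)}.
\]
For example, the corners of $\phi$ split $\{1,\dots,n\}$ into consecutive
blocks $\mathcal B$, and
\begin{equation}\label{blocks}
J[\phi]=\sum_{\mathcal B}
\frac{\big(\sum_{i\in\mathcal B}\sqrt{q_i}\big)^2}{2\sum_{i\in\mathcal B}\alpha_i}.
\end{equation}

\begin{theorem}\label{main}
For every real Hurwitz $A$ and every positive semidefinite $Q\ne0$,
\begin{equation}\label{new}
\RR(A;Q)~\ge~\max\big\{J[\phi],\,J[\psi]\big\}.
\end{equation}
Moreover, the following hold for each fixed $Q$.
\begin{enumerate}
\item[(i)] For every list of $n$ numbers in the open left half-plane that is
closed under conjugation, $J[\phi]$ is the infimum of $\RR(A;Q)$ over all real
$A$ with these eigenvalues. It is attained if $Q$ is positive definite.
\item[(ii)] For every $\delta$ with $\delta_{[n]}>0$, $J[\psi]$ is the infimum
of $\RR(A;Q)$ over all real Hurwitz $A$ such that $-A_s$ has eigenvalues
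$\delta$.
\item[(iii)] $J[\phi]\ge\sum_i q_n/(2\alpha_i)$, with equality if and only if
$Q$ is a multiple of $I$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: constraints on the covariance.}
Let $\eta_1\ge\dots\ge\eta_n>0$ be the eigenvalues of $Y=(2X)^{-1}$. We claim
that
\begin{equation}\label{sandwich}
\alpha~\prec~\eta~\prec~\delta .
\end{equation}
With $B=Y^{1/2}AY^{-1/2}$, equation \eqref{lyap} is equivalent to $B_s=-Y$.
In a unitary basis that triangularizes $B$, the diagonal entries of $Y$ are
therefore the $\alpha_i$. This gives $\alpha\prec\eta$. Next, let $v_i$ be
orthonormal eigenvectors of $X$, with eigenvalues $1/(2\eta_i)$. Multiplying
\eqref{lyap} by $v_i^{\T}$ and $v_i$ gives $-v_i^{\T}A_sv_i=\eta_i$, and so
$\eta\prec\delta$.

\emph{Step 2: proof of \eqref{new}.}
Let $r$ be the rank of $Q$, so that $u_r=u_n$. The trace inequality gives
\begin{equation}\label{cost}
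\RR(A;Q)~\ge~R(\eta):=\sum_{i=1}^r\frac{q_i}{2\eta_i}.
\end{equation}
Let $f$ interpolate the points $(u_k,\eta_{[k]})$, $0\le k\le r$, linearly.
Then $R(\eta)=J[f]$. Let $g$ be $\phi$ or $\psi$, and put $w=(g')^{-2}$.
Convexity of $t\mapsto1/t$ gives $1/f'\ge1/g'-w(f'-g')$. Integrating over the
linear pieces of $g$, we obtain
\begin{equation}\label{parts}
2J[f]-2J[g]~\ge~w(u_n-)\,(g-f)(u_n)+\sum_{c}\big(w(c+)-w(c-)\big)(f-g)(c),
\end{equation}
where $c$ runs over the interior corners of $g$.

Suppose $g=\phi$. At each corner $w$ jumps up, and $f\ge g$ there because
$\alpha\prec\eta$. Also $f(u_n)=\eta_{[r]}\le\alpha_{[n]}=g(u_n)$.
Suppose $g=\psi$. At each corner $w$ jumps down, and $f\le g$ there because
$\eta\prec\delta$. Also $\eta_{[r]}\le\eta_{[k]}\le\delta_{[k]}$ for $k\ge r$,
so $f(u_n)\le\min_{k\ge r}\delta_{[k]}=g(u_n)$. In both cases every term on the
right of \eqref{parts} is nonnegative, which proves \eqref{new}.

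For the remaining steps, note that an orthogonal similarity of $A$ preserves
the eigenvalues of $A$ and $A_s$, and applies the same similarity to $X$. Thus,
if $(2X)^{-1}$ has eigenvalues $\eta$, listed in any order, we can rotate $A$
so that $\RR(A;Q)=R(\eta)$.

\emph{Step 3: proof of (i).}
We first show that every positive $\eta$ with $\alpha\prec\eta$ occurs for some
real $A$ with the prescribed eigenvalues $\lambda_i$. List these so that
conjugate pairs are adjacent. Choose a real symmetric $Y$ with eigenvalues
$\eta$ and diagonal entries $-\mathbf{Re}\{\lambda_i\}$. Define a real block
upper triangular matrix $B$ as follows. A real $\lambda_i$ gives the diagonal
block $[\lambda_i]$. A pair $-a\pm\ii\omega$ in positions $i,i+1$ gives the
diagonal block
\[
\begin{bmatrix}-a&-t+\sqrt{t^2+\omega^2}\\-t-\sqrt{t^2+\omega^2}&-a\end{bmatrix},
\qquad t=Y_{i,i+1},
\]
whose eigenvalues are $-a\pm\ii\omega$. Above the diagonal blocks, set
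$B_{ij}=-2Y_{ij}$. Then $B_s=-Y$. Hence $A=Y^{-1/2}BY^{1/2}$ has the prescribed
eigenvalues, and its covariance is $(2Y)^{-1}$.

Now put $\eta_i^*=\phi(u_i)-\phi(u_{i-1})$. These numbers are positive for
$i\le r$ and zero for $i>r$, and $R(\eta^*)=J[\phi]$. Since
$\eta^*_{[k]}=\phi(u_k)\ge\alpha_{[k]}$, with equality for $k=n$, the vector
$(1-\varepsilon)\eta^*+\varepsilon\alpha$ majorizes $\alpha$ for
$0\le\varepsilon\le1$. It is positive for $\varepsilon>0$, and letting
$\varepsilon\to0$ shows that $J[\phi]$ is the infimum. If $r=n$, we may take
$\varepsilon=0$.

\emph{Step 4: proof of (ii).}
Let $\eta\prec\delta$ have distinct positive entries. Choose a real symmetric
$S$ with diagonal $\eta$ and eigenvalues $\delta$, and set
\[
A_{ii}=-\eta_i,\qquad A_{ij}=-\frac{2\eta_jS_{ij}}{\eta_j-\eta_i}\quad(i\ne j).
\]
Then $A_s=-S$, and $X=\mathbf{diag}[1/(2\eta_i)]$ satisfies \eqref{lyap}. By
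Lyapunov's theorem $A$ is Hurwitz, so every such $\eta$ occurs.

Put $\eta_i^*=\psi(u_i)-\psi(u_{i-1})>0$ for $i\le r$, so that
$R(\eta^*)=J[\psi]$. Since $k\mapsto\delta_{[k]}$ is concave,
$\psi(u_n)=\min\{\delta_{[r]},\delta_{[n]}\}$. For $i>r$, put
$\eta_i^*=(\delta_{[n]}-\psi(u_n))/(n-r)\ge0$. Then
$\eta^*_{[k]}\le\delta_{[k]}$ holds for $k\le r$ by the definition of $\psi$,
and for $k>r$ by the same concavity. Equality holds for $k=n$.

We check that $\eta^*$ is nonincreasing. Along a linear piece of $\psi$,
$\eta_i^*$ is proportional to $\sqrt{q_i}$. At an interior corner $u_k$ we have
$\psi(u_k)=\delta_{[k]}$, and hence
$\eta_k^*\ge\delta_k\ge\delta_{k+1}\ge\eta_{k+1}^*$. If $r<n$ and
$\eta^*_{r+1}>0$, then $\psi(u_r)=\delta_{[r]}$ and the same chain holds for
$k=r$. Therefore $\eta^*\prec\delta$.

If $\delta$ is constant, then $\eta^*=\delta$ and $A=-\delta_1I$ attains
$J[\psi]$. Otherwise, the convex set $\{\eta:\eta\prec\delta\}$ has nonempty
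interior in the hyperplane $\eta_{[n]}=\delta_{[n]}$, and this interior
contains the positive constant vector with entries $\delta_{[n]}/n$. Moving
$\eta^*$ slightly toward that vector and then perturbing, we approximate
$\eta^*$ by vectors $\eta\prec\delta$ with distinct positive entries. Since $R$
is continuous at $\eta^*$, (ii) follows.

\emph{Step 5: proof of (iii).}
If $q_n=0$, the claim follows from $J[\phi]>0$. Otherwise, take $\eta^*$ from
Step~3. Since $\alpha\prec\eta^*$ and $1/t$ is convex,
\[
J[\phi]=\sum_i\frac{q_i}{2\eta_i^*}~\ge~\sum_i\frac{q_n}{2\eta_i^*}
~\ge~\sum_i\frac{q_n}{2\alpha_i}.
\]
The first inequality is strict unless all $q_i$ are equal. If they are equal,
$\phi$ passes through all the points $(u_k,\alpha_{[k]})$, so $\eta^*=\alpha$
and equality holds.
\end{IEEEproof}

\begin{remark}
By (i) and (ii), inequality \eqref{new} dominates every lower bound that uses
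only the eigenvalues of $A$ and $Q$, or only those of $A_s$ and $Q$. This
includes the classical bounds (see \cite{Komaroff88,Wang,Kwon})
\begin{equation}\label{classical}
\frac{(\Tr\,Q^{1/2})^2}{-2\,\Tr A}
\qquad\text{and}\qquad\frac{\Tr\,Q}{2\delta_1}.
\end{equation}
We do not claim that \eqref{new} is optimal when the eigenvalues of $A$ and
$A_s$ are prescribed together.
\end{remark}

\begin{remark}
Several ingredients of the proof are known. Step~1 is a direct use of the
majorization theorems of Fan and Schur, as is customary for Lyapunov equations
(cf. \cite{Wimmer,Komaroff88,Komaroff92}). The matrix $B$ in Step~3 is a real
version of the converse to Fan's theorem due to Amir-Mo\'ez and Horn and to
Mirsky \cite[Chapter~9]{MOA}. The matrix in Step~4 is modeled on a construction
of Leli\`evre, Nier and Pavliotis \cite{LNP}. Concave majorants are the
standard tool of isotonic regression \cite{Barlow}.
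\end{remark}

For $Q=I$, the lower bound in \eqref{old} is attained exactly by normal
matrices \cite{SM}. The next theorem measures the cost of non-normality, using
the eigenvalues of $A$ and $A_s$ together.

\begin{theorem}\label{remainder}
Let $A$ be real and Hurwitz with $n\ge2$, and let
$h=\frac13\big(\Tr(A^3)-(\Tr A)^3\big)$. Then $h>0$ and
\begin{equation}\label{rem}
\RR(A;I)~\ge~\sum_{i=1}^n\frac1{2\alpha_i}
+\frac1h\sum_{i=1}^n\big(\delta_i^2-\alpha_i^2\big).
\end{equation}
The last sum is zero if $A$ is normal and positive otherwise. For every
prescribed spectrum of $A$, the coefficient $1/h$ is the largest possible.
\end{theorem}

\begin{IEEEproof}
Let $\chi$ be the characteristic polynomial of $A$. Let
$\mathcal E\subset L^2(0,\infty)$ be the $n$-dimensional space of real solutions
of $\chi(d/dt)f=0$, identified with $\R^n$ by an orthonormal basis.
Differentiation acts on $\mathcal E$ by a matrix $D$ with characteristic
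polynomial $\chi$. Define $b$ by $f(0)=b^{\T}f$. Integration by parts gives
$D+D^{\T}=-bb^{\T}$, so $D=\Omega-\frac12bb^{\T}$ with $\Omega$ skew-symmetric.
Expanding the cube gives
\[
\Tr(D^3)=\tfrac32\|\Omega b\|^2+(\Tr D)^3,
\]
that is, $\|\Omega b\|^2=2h$. If $f(0)=0$, then
$f'(0)=b^{\T}Df=-(\Omega b)^{\T}f$, and hence
\begin{equation}\label{slope}
|f'(0)|^2~\le~2h\int_0^\infty|f(t)|^2dt .
\end{equation}
Some solution has $f(0)=0$ and $f'(0)=1$, so $h>0$. By taking real and
imaginary parts, \eqref{slope} extends to complex solutions with $f(0)=0$.

Let $\Gamma+N$ be a Schur form of $A$, with $\Gamma$ diagonal and $N$ strictly
upper triangular. Then $\RR(A;I)=\int_0^\infty\|e^{(\Gamma+N)t}\|_F^2\,dt$. The
diagonal entries contribute $\sum_i1/(2\alpha_i)$. By the Cayley--Hamilton
theorem, the $(i,j)$ entry with $i<j$ solves $\chi(d/dt)f=0$, and it has
$f(0)=0$ and $f'(0)=N_{ij}$. By \eqref{slope}, these entries contribute at
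least $\|N\|_F^2/(2h)$. Computing the Frobenius norm of the Hermitian part of
$\Gamma+N$ gives $\|N\|_F^2=2\sum_i(\delta_i^2-\alpha_i^2)$. This proves
\eqref{rem} and the statement about normality.

For optimality, choose the basis of $\mathcal E$ so that it starts with the
orthonormal vectors $b/\|b\|$ and $f_*=\Omega b/\|\Omega b\|$. Then
$(e^{Dt})_{12}=f_*(t)/\|b\|$ and $D_{12}^2=2h/\|b\|^2$. Let $A=ZDZ^{-1}$ with
$Z=\mathbf{diag}[z,1/z,1,\dots,1]$ and $z\ge1$. This similarity multiplies the
$(1,2)$ entry by $z^2$ and every other entry by at most $z$. As $z\to\infty$,
\[
\RR(A;I)=\frac{z^4}{\|b\|^2}+O(z^2),\qquad
\sum_i(\delta_i^2-\alpha_i^2)=\frac{\|A\|_F^2-\|\Gamma\|_F^2}{2}
=\frac{hz^4}{\|b\|^2}+O(z^2).
\]
Therefore no coefficient larger than $1/h$ is valid.
\end{IEEEproof}

The following corollary shows that switching or modulating the couplings cannot
beat the limit $J[\phi]$, once eigenvalues are replaced by Lyapunov exponents.

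\begin{corollary}\label{ltv}
In \eqref{sys}, let $A(t)$ be bounded, piecewise continuous and uniformly
exponentially stable, with transition matrix $\Phi(t,s)$. Let
$\sigma_1(t)\le\dots\le\sigma_n(t)$ be the singular values of $\Phi(t,0)$, and
suppose that the limits $\alpha_i=-\lim_{t\to\infty}t^{-1}\log\sigma_i(t)$
exist. Then, with $\phi$ built from these $\alpha_i$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\mathbf E\big[x^{\T}(t)Qx(t)\big]dt
~\ge~J[\phi].
\]
\end{corollary}

\begin{IEEEproof}
The covariance obeys $\dot X=AX+XA^{\T}+I$. Starting it at $X(0)=I$ changes it
only by an exponentially decaying term, and then both $X(t)$ and $X(t)^{-1}$
are bounded. Let $\eta(t)$ list the eigenvalues of $(2X(t))^{-1}$ in
nonincreasing order, and let $\bar\eta(T)$ be its average over $[0,T]$. By
\eqref{cost} and convexity, the average output variance is at least
$R(\bar\eta(T))$.

Let $W(t)=\Phi(t,0)W_0$, where the $k$ columns of $W_0$ are orthonormal right
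singular vectors of $\Phi(T,0)$ for $\sigma_1(T),\dots,\sigma_k(T)$. Since
$\frac{d}{dt}(W^{\T}X^{-1}W)=-W^{\T}X^{-2}W$, we have
\[
-\frac{d}{dt}\log\det(W^{\T}X^{-1}W)=\Tr(\Pi X^{-1})~\le~2\eta_{[k]}(t),
\]
where $\Pi$ is the orthogonal projector onto the range of $X^{-1/2}W$. Equality
holds for $k=n$. The integral of the left side over $[0,T]$ is
$2T\alpha_{[k]}+o(T)$. Hence every limit point $\eta$ of $\bar\eta(T)$ is
positive, nonincreasing and majorizes $\alpha$. These are the only properties
used to prove $R(\eta)\ge J[\phi]$ in Step~2 of Theorem~\ref{main}.
\end{IEEEproof}

\section{Cyclic Linear Dynamical Networks}

Let $n\ge3$ and $a_i,c_i>0$. The negative feedback ring of \cite{SM} is
\begin{equation}\label{ring}
\dot x_1=-a_1x_1-c_nx_n+\xi_1,\qquad
\dot x_i=-a_ix_i+c_{i-1}x_{i-1}+\xi_i\quad(2\le i\le n).
\end{equation}
Let $\mathfrak a$ and $\mathfrak c$ be the geometric means of the $a_i$ and of
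the $c_i$, and let $\gamma=\mathfrak a/\mathfrak c$. The secant condition
$\gamma>\cos(\pi/n)$ implies that the state matrix is Hurwitz
\cite{Tyson,Arcak}. The quadratic law of \cite{SM} concerns $Q=I$, equal
$a_i$, and $\gamma=\cos(\beta/n)$ or $\gamma=\cosh(\beta/n)$ with $\beta$
fixed. Theorem~\ref{main} extends it to outputs that omit some nodes.

\begin{corollary}\label{partial}
Suppose that $a_1=\dots=a_n$ and $\cos(\pi/n)<\gamma\le1+\theta/n^2$, where
$\theta\ge0$. If $Q$ is an orthogonal projector of rank $m\ge1$, then
\[
\RR(A;Q)~\ge~\frac{m^2}{16\,\mathfrak c\,(\theta+5)(n-m+1)}.
\]
\end{corollary}

\begin{IEEEproof}
The characteristic polynomial is $(s+\mathfrak a)^n+\mathfrak c^n$, so the
$\alpha_i$ are the numbers $\mathfrak c\big(\gamma-\cos((2k-1)\pi/n)\big)$. The
$j$th smallest is at most
$\mathfrak c(\gamma-\cos(j\pi/n))\le\mathfrak c(\theta+5)j^2/n^2$. Put $d=n-m$
and $p=\min\{n,2d+1\}$. The Cauchy--Schwarz inequality on $[n-p,m]$ gives
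\[
J[\phi]~\ge~\frac{(p-d)^2}{2(\alpha_{[n]}-\alpha_{[n-p]})}
~\ge~\frac{(p-d)^2n^2}{2\,\mathfrak c\,(\theta+5)p^3}.
\]
Now use $(p-d)/p\ge m/(2n)$ and $p\le2(d+1)$.
\end{IEEEproof}

Thus, for fixed $\theta$ and $\mathfrak c$, the measure remains $\Omega(n^2)$
when a bounded number of nodes is omitted from the output. In this situation
the lower bound in \eqref{old} is zero, and both bounds in \eqref{classical}
are $O(n)$.

We now allow the decay rates to differ. The eigenvalues are then no longer
explicit, and we work in the frequency domain.

\begin{theorem}\label{cyclic}
Let $n\ge3$ and $\mathfrak a,\mathfrak c>0$ satisfy $\gamma>\cos(\pi/n)$, and
define $\ell$ by $1/\ell=\max\{1/n,\log\gamma\}$. There are absolute constants
$C_1,C_2>0$ such that
\begin{equation}\label{law}
C_1\frac{n}{\mathfrak a}\log^2(2+\ell)~\le~\inf\RR(A;I)~\le~
C_2\frac{n}{\mathfrak a}\log^2(2+\ell),
\end{equation}
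where the infimum is over all networks \eqref{ring} with geometric means
$\mathfrak a$ and $\mathfrak c$. In particular, the infimum is of order
$n\log^2 n/\mathfrak a$ whenever $\cos(\pi/n)<\gamma\le e^{1/n}$.
\end{theorem}

\begin{IEEEproof}
Write $\rho=\RR(A;I)$, $\tau_k=1/a_k$ and $b_k=c_k^2\tau_k\tau_{k+1}$, with
indices modulo $n$. Then $\prod_kb_k=\gamma^{-2n}$. The loop transfer function
is
\[
L(s)=\gamma^{-n}\prod_{k=1}^n(1+\tau_ks)^{-1}.
\]
Since $-t^{-1}\log\cos t$ increases on $(0,\pi/2)$, we have
$\gamma^{-n}<\sec^n(\pi/n)\le8$. Let $G=(\ii\omega I-A)^{-1}$, so that
$\rho=\frac1\pi\int_0^\infty\|G\|_F^2\,d\omega$. Following a disturbance from
node $j$ to node $j+r$ gives, for $0\le r<n$,
\begin{equation}\label{entry}
|1+L(\ii\omega)|^2\,|G_{j+r,j}|^2=
\tau_j\tau_{j+r}\prod_{k=j}^{j+r-1}b_k\prod_{k=j}^{j+r}\frac1{1+\tau_k^2\omega^2}.
\end{equation}
Multiplying $A$ by a positive number changes neither $\gamma$ nor
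$\mathfrak a\rho$.

\emph{Step 1: a lower bound at each frequency.}
Normalize $\mathfrak a=1$ and put $T=\sum_k\tau_k$. The terms with $r=0$ in
\eqref{entry}, the bound $|1+L(\ii\omega)|\le9$, and the arithmetic--geometric
mean inequality give
\begin{equation}\label{mass}
n~\le~T~\le~162\,\rho .
\end{equation}
For $\omega>0$, define
\[
m_k=\frac{\tau_k}{1+\tau_k^2\omega^2},\qquad M(\omega)=\sum_km_k,\qquad
\Psi(\omega)=\frac{2n}{\ell}+\sum_k\log(1+\tau_k^2\omega^2)\ge2 .
\]
We claim that
\begin{equation}\label{pointwise}
M^2/\Psi~\lesssim~\|G\|_F^2 .
\end{equation}

Divide a circle of length $M$ into consecutive arcs $I_1,\dots,I_n$ of lengths
$m_1,\dots,m_n$. For a point $u$ of the circle and $0<t<M$, consider the
forward path from $u$ to $u+t$. Its weight $W(u,t)$ is the product of a factor
$b_k$ for each crossing from $I_k$ into $I_{k+1}$ and a factor
$(1+\tau_k^2\omega^2)^{-1}$ for each arc $I_k$ that it traverses completely.

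For $1\le r<n$, the integral of $W$ over the pairs with $u\in I_j$ and
$u+t\in I_{j+r}$ is exactly the right side of \eqref{entry}. If both ends lie
in $I_j$, then $W\le\max\{1,\gamma^{-2n}\}\le64$. These pairs contribute at
most $64m_j^2\le64\tau_jm_j$, and $\tau_jm_j$ is the right side of
\eqref{entry} for $r=0$. Hence
\[
\iint W\,du\,dt~\le~64\cdot81\,\|G\|_F^2 .
\]

Now fix $t$ and let $u$ be uniform on the circle. Each junction is crossed with
probability exactly $t/M$, and each arc is traversed completely with
probability at most $t/M$. Therefore the mean of $\log W$ is at least
\[
-\frac tM\Big(2n\log\gamma+\sum_k\log(1+\tau_k^2\omega^2)\Big)
~\ge~-\frac{t\Psi}{M}.
\]
By Jensen's inequality,
$\iint W\,du\,dt\ge M\int_0^Me^{-t\Psi/M}dt\ge M^2/(2\Psi)$. This proves
\eqref{pointwise}.

\emph{Step 2: integration over frequencies.}
By \eqref{mass}, the lower bound in \eqref{law} follows once we show
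$n\log^2\ell\lesssim\rho$ for $\ell>1$. Define
\[
F(\omega)=\int_\omega^\infty\frac{\Psi(v)}{v^2}dv
=\frac{\Psi(\omega)}{\omega}+\sum_k2\tau_k\arctan\frac1{\tau_k\omega}.
\]
The $k$th summand is at most $2\pi m_k$ if $\tau_k\omega\le1$. Otherwise it is
at most $2/\omega\le3\log(1+\tau_k^2\omega^2)/\omega$. Thus
$F\le2\pi M+4\Psi/\omega$. Since
$\int_0^\infty v^{-2}\log(1+\tau^2v^2)\,dv=\pi\tau$, we also have
$F(1/\ell)\le2n+\pi T$. Using \eqref{mass} and \eqref{pointwise}, we get
\begin{equation}\label{Fbound}
\int_{1/\ell}^1\frac{F^2}{\Psi}\,d\omega~\le~
8\pi^2\int_0^\infty\frac{M^2}{\Psi}\,d\omega+32F(1/\ell)~\lesssim~\rho .
\end{equation}
On the other hand, $(1/F)'=\Psi/(\omega^2F^2)$. The Cauchy--Schwarz inequality
therefore yields
\[
\log^2\ell=\Big(\int_{1/\ell}^1\frac{d\omega}{\omega}\Big)^2
\le\int_{1/\ell}^1\frac{\Psi}{\omega^2F^2}\,d\omega
\int_{1/\ell}^1\frac{F^2}{\Psi}\,d\omega
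\le\frac1{F(1)}\int_{1/\ell}^1\frac{F^2}{\Psi}\,d\omega .
\]
Finally, $F(1)\ge\Psi(1)\ge\sum_k\log(2\tau_k)=n\log2$, because
$\prod_k\tau_k=1$. Together with \eqref{Fbound}, this proves the lower bound.

\emph{Step 3: a network with a hierarchy of slow nodes.}
Let $K=\lceil\log_2(2+\ell)\rceil$ and $p_k=\gcd(k,2^K)$. Set
\[
\tau_k=1+\frac{p_k}{K}\quad(1\le k<n),\qquad T_0=\sum_{k<n}\tau_k,\qquad
\tau_n=16T_0,\qquad c_k=\frac{1}{\gamma\sqrt{\tau_k\tau_{k+1}}}.
\]
This network has the prescribed $\gamma$, and the geometric mean of its decay
rates is at most $1$. By scale invariance, it suffices to show that
$\rho\lesssim nK^2$.

The number $p_k$ is at most the sum of those powers $2^w$, $0\le w\le K$, that
divide $k$. Counting multiples gives $T_0\le n+(K+1)n/K\le3n$. In the same
way, if $0\le v\le K$ and $\mathcal I\subset\{1,\dots,n-1\}$ consists of at
most $2^v$ consecutive indices, all with $p_k\le2^v$, then
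\begin{equation}\label{run}
\sum_{k\in\mathcal I}\tau_k~\le~2^v+\frac{(v+1)2^v}{K}~\le~3\cdot2^v .
\end{equation}

If $\omega\ge1/T_0$, then $|L(\ii\omega)|\le8/(\tau_n\omega)\le1/2$. If
$0\le\omega\le1/T_0$, then $|\arg L(\ii\omega)|\le\pi/2+1$, and so
$|1+L(\ii\omega)|\ge\cos1$. In both cases $|1+L(\ii\omega)|\ge1/2$. Next,
$b_k=\gamma^{-2}$, and $\gamma^{-2r}\lesssim e^{-r/\ell}$ for $0\le r<n$.
Indeed, $\gamma^{-2r}\le64$ if $\ell=n$, and $\gamma^{-2r}=e^{-2r/\ell}$
otherwise. In the last product of \eqref{entry}, keep only the factor with the
largest $\tau_k$. Integration over $\omega$ then gives
\begin{equation}\label{paths}
\rho~\lesssim~\sum_{j=1}^n\sum_{r=0}^{n-1}
\frac{e^{-r/\ell}\,\tau_j\tau_{j+r}}{\max_{j\le k\le j+r}\tau_k}.
\end{equation}

We split the paths $j,\dots,j+r$ in \eqref{paths} into three classes. The paths
that contain node $n$ contribute at most $(17T_0)^2/(16T_0)\le57n$.

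Next consider the paths that avoid node $n$ and contain a node with $p_k=2^K$.
Their denominators are at least $2^K/K$. Since $2^K\ge\ell$, applying
\eqref{run} to successive runs of length $2^K$ gives
$\sum_{0\le r<n-j}e^{-r/\ell}\tau_{j+r}\le5\cdot2^K$ for each $j$. These paths
therefore contribute at most $5KT_0\le15Kn$.

Assign each remaining path to a node $k$ on it that maximizes $p_k$, say
$p_k=2^v$ with $v<K$. Both $k-2^v$ and $k+2^v$ are divisible by $2^{v+1}$, so
the path lies strictly between them. All indices $i$ strictly between them have
$p_i\le2^v$. Applying \eqref{run} on each side of $k$, we see that the paths
assigned to $k$ contribute at most $(3\cdot2^v)^2/\tau_k\le9K2^v$. For each of
the $K$ values of $v$ there are at most $n/2^v$ such nodes. This class thus
contributes at most $9K^2n$, and the proof is complete.
\end{IEEEproof}

\begin{remark}
In the regime of \cite{SM}, with $\mathfrak a$ and $\beta$ fixed, we have
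$\ell=n$ for large $n$. Identical subsystems are then worse than the optimum by
a factor of order $n/\log^2n$. Thus the quadratic lower bound of \cite{SM} and
the optimality statement in \cite[Remark~2]{SM} both need the assumption
$a_1=\dots=a_n$ under which they are proved. We have not optimized the
constants in \eqref{law}.
\end{remark}

\section{An Example}

Let $Q=\mathbf{diag}[9,1,1]$ and let $A$ have eigenvalues $-1,-1,-1/10$. The
points $(u_k,\alpha_{[k]})$ are $(0,0)$, $(3,1)$, $(4,2)$ and $(5,2.1)$. The
blocks in \eqref{blocks} are therefore $\{1,2\}$ and $\{3\}$, and
$J[\phi]=4+5=9$. The lower bound in \eqref{old} equals $6$, and both bounds in
\eqref{classical} are smaller than $6$. The value $9$ is attained by
\[
A=\begin{bmatrix}-3/2&1/(2\sqrt3)&0\\-\sqrt3/2&-1/2&0\\0&0&-1/10\end{bmatrix},
\qquad X=\mathbf{diag}[1/3,\,1,\,5].
\]
The best normal matrix with these eigenvalues gives $10$. Hence non-normality,
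which is always harmful for $Q=I$ by Theorem~\ref{remainder}, can be necessary
for optimality when the output is weighted.

\section{Conclusion}

We have found the exact infimum of the squared $\mathcal H_2$-norm of a stable
linear network when the output weight is given together with the eigenvalues
of either the state matrix or its symmetric part. For unweighted outputs, we
obtained a non-normality remainder with an optimal coefficient. For rings that
satisfy the secant condition and have all states as outputs, we determined the
best achievable performance up to absolute constants. Near the secant threshold
it is of order $n\log^2n$, and a hierarchy of slow nodes achieves this order.

\begin{thebibliography}{99}

\bibitem{Tyson} J.~J. Tyson and H.~G. Othmer, ``The dynamics of feedback
control circuits in biochemical pathways,'' \emph{Prog. Theor. Biol.}, vol.~5,
pp.~1--62, 1978.

\bibitem{Arcak} M.~Arcak and E.~D. Sontag, ``Diagonal stability of a class of
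cyclic systems and its connection with the secant criterion,''
\emph{Automatica}, vol.~42, pp.~1531--1537, 2006.

\bibitem{SM} M.~Siami and N.~Motee, ``Scaling laws for disturbance propagation
in cyclic dynamical networks,'' arXiv:1502.00926, 2015.

\bibitem{SM17} M.~Siami and N.~Motee, ``New spectral bounds on
$\mathcal H_2$-norm of linear dynamical networks,'' \emph{Automatica}, vol.~80,
pp.~305--312, 2017.

\bibitem{Komaroff92} N.~Komaroff, ``Upper summation and product bounds for
solution eigenvalues of the Lyapunov matrix equation,'' \emph{IEEE Trans.
Autom. Control}, vol.~37, no.~7, pp.~1040--1042, 1992.

\bibitem{Ioannou} P.~J. Ioannou, ``Nonnormality increases variance,''
\emph{J. Atmos. Sci.}, vol.~52, pp.~1155--1158, 1995.

\bibitem{Komaroff88} N.~Komaroff, ``Simultaneous eigenvalue lower bounds for
the Lyapunov matrix equation,'' \emph{IEEE Trans. Autom. Control}, vol.~33,
no.~1, pp.~126--128, 1988.

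\bibitem{Wang} S.~D. Wang, T.~S. Kuo, and C.~F. Hsu, ``Trace bounds on the
solution of the algebraic matrix Riccati and Lyapunov equation,'' \emph{IEEE
Trans. Autom. Control}, vol.~31, no.~7, pp.~654--656, 1986.

\bibitem{Kwon} W.~H. Kwon, Y.~S. Moon, and S.~C. Ahn, ``Bounds in algebraic
Riccati and Lyapunov equations: a survey and some new results,'' \emph{Int. J.
Control}, vol.~64, pp.~377--389, 1996.

\bibitem{Page} K.~M. Page and R.~Perez-Carrasco, ``Degradation rate uniformity
determines success of oscillations in repressive feedback regulatory
networks,'' arXiv:1802.05946, 2018.

\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\bibitem{Wimmer} H.~K. Wimmer, ``Generalizations of theorems of Lyapunov and
Stein,'' \emph{Linear Algebra Appl.}, vol.~10, pp.~139--146, 1975.

\bibitem{LNP} T.~Leli\`evre, F.~Nier, and G.~A. Pavliotis, ``Optimal
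non-reversible linear drift for the convergence to equilibrium of a
diffusion,'' \emph{J. Stat. Phys.}, vol.~152, pp.~237--274, 2013.

\bibitem{Barlow} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D.
Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\end{thebibliography}

\end{document}
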